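\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\emptyword}{\varepsilon}
\newcommand{\trans}[1]{\xrightarrow{#1}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}

\begin{document}

\title[One state, one stack and normality]{A one-state pushdown transducer\\
  compresses some normal sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
  We give a short proof of the theorem of Carton and Perifel that some normal
  sequence is compressed by a deterministic one-to-one pushdown transducer.
  One state and three input symbols suffice, and compression comes down to the
  inequality $2^3 < 3^2$.
\end{abstract}

\maketitle

\section{Introduction}

A sequence over $k$ symbols is normal when every word of length~$\ell$ occurs
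in it with frequency~$k^{-\ell}$. The notion goes back to
Borel~\cite{Borel09}, who showed that almost all sequences are normal. The best
known explicit examples are due to Champernowne~\cite{Champernowne33}.

Normal sequences are exactly those that no lossless finite-state transducer
compresses. This follows from~\cite{SchnorrStimm72,Dai04} and is proved
directly in~\cite{BecherHeiber13}. It is then natural to ask how much more
power is needed to compress one of them. Two-way reading is not
enough~\cite{CartonHeiber15}. Becher, Carton and
Heiber~\cite{BecherCartonHeiber15} showed that non-determinism with one counter
is not enough either, whereas non-determinism with one stack is. They asked
about deterministic transducers with one stack, and Carton and
Perifel~\cite{CartonPerifel24} answered with the first assertion of the
following theorem. The purpose of this note is to give a simpler proof, which
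also yields the second assertion.

\begin{thm} \label{thm:main}
  Some normal sequence is compressed by a deterministic one-to-one pushdown
  transducer. One state, three input symbols and two output symbols suffice.
\end{thm}

We keep two ideas of~\cite{CartonPerifel24}. The input is a concatenation of
palindromes of even length, and the stack cancels pairs of equal adjacent
symbols. As observed there, the stack is then empty after each palindrome. The
transducer of~\cite{CartonPerifel24} saves space only on \emph{consecutive}
pops, so these must be shown to be frequent. This is done by matching pushes
with pops, relating the matched pairs that are not adjacent to the isolated
symbols of the input, and counting the latter with a theorem on perfect
necklaces~\cite{AlBeFeYu16}.

Our point is that the mere \emph{number} of pops is enough, provided the output
is coded differently. When the stack is empty, half of the steps so far have
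been pops. The top of the stack has therefore predicted the next input symbol
half of the time. Over three symbols, a right prediction can be recorded with
one bit and a wrong one with two bits. The average cost is at most $3/2$ bits
per symbol, which is less than $\log_2 3$. The matching, the isolated symbols
and the necklaces all disappear, and the only outside fact needed for
Theorem~\ref{thm:main} is that normal sequences exist.

Palindromes have been used elsewhere to separate pushdown machines from
finite-state ones. Doty and Nichols~\cite{DotyNichols07} do so for gambling,
with markers at the centres of the palindromes, and Cifuentes, Figueira,
Bendersky and Moroni~\cite{Cifuentes26} do so for prediction. Both papers
contain variants of Lemma~\ref{lem:normal} below, but their separating
sequences are not normal. Coding the difference between a symbol and its
prediction is a classical technique~\cite{Elias55}.

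The transducer and the sequences are made explicit in
Proposition~\ref{pro:main}. Two complements follow, neither of which is needed
for the theorem. Proposition~\ref{pro:cp} recovers the precise statement
of~\cite{CartonPerifel24}, for the transducer and the sequence given there,
over $k \geqslant 6$ symbols instead of $k \geqslant 7$.
Corollary~\ref{cor:all} covers all alphabets with at least two symbols, at the
price of more states.

\section{Precise statement}

We use the definitions of~\cite{CartonPerifel24}. Let $A = \{0,\ldots,k-1\}$
with $k \geqslant 2$. The empty word is~$\emptyword$, the length of a word~$w$
is~$|w|$, its reverse is~$\widetilde{w}$, and $|w|_u$ counts the possibly
overlapping occurrences of~$u$ in~$w$. The prefix of length~$N$ of an infinite
sequence~$x$ is written $x[1{:}N]$. A sequence~$x$ over~$A$ is \emph{normal} if
$|x[1{:}N]|_u = k^{-|u|}N + o(N)$ for every non-empty word~$u$.

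A \emph{pushdown transducer} has an input alphabet~$A$, an output alphabet~$B$,
a stack alphabet, a set of states and a set of transitions, all finite. It
starts in an initial state with a single symbol~$\bot$ on the stack. A
transition $p,z \trans{a|v} q,h$ applies in state~$p$ when $z$ is the top of
the stack. It reads $a \in A$, writes $v \in B^*$, moves to state~$q$ and
replaces $z$ by the word~$h$, the top being on the right. The transducer is
\emph{deterministic} if at most one transition applies for each $p$, $z$
and~$a$. It is \emph{one-to-one} if distinct infinite inputs have distinct
outputs. If it writes $L(N)$ symbols while reading $x[1{:}N]$, its
\emph{compression ratio} on~$x$ is
\[
  \rho = \liminf_{N\to\infty} \frac{L(N)\log\#B}{N\log\#A}.
\]
It \emph{compresses}~$x$ if it is one-to-one and $\rho < 1$.

We first describe the inputs. Cut a normal sequence $y = w_1w_2w_3\cdots$ into
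words, in such a way that the lengths $s_n = |w_1\cdots w_n|$ satisfy
$n = o(s_n)$ and $s_n = O(s_{n-1})$. We then say that the sequence
\[
  x = w_1\widetilde{w}_1w_2\widetilde{w}_2w_3\widetilde{w}_3\cdots
\]
is \emph{mirrored}. For instance, one may take any normal~$y$ and $|w_n| = n$.

Now we describe the transducer~$\cS_k$, for $k \geqslant 3$. Its stack obeys
the \emph{cancellation rule}: if the symbol read equals the top of the stack,
the top is popped, and otherwise the symbol read is pushed. Since
$\bot \notin A$, it is never popped. Let $m = \lceil\log_2(k-1)\rceil$. Put
$c(0) = 0$, and let $c(1),\ldots,c(k-1)$ be distinct binary words of
length~$m+1$ that begin with~$1$. For $k = 3$, this code is
\[
  c(0) = 0, \qquad c(1) = 10, \qquad c(2) = 11.
\]
On reading~$a$ with $z$ on top of the stack, $\cS_k$ writes $c(a-z)$. The
difference is taken modulo~$k$, and $\bot$ counts as~$0$ in this subtraction
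only. Formally, $B = \{0,1\}$, there is a single state~$q$, and for $a \in A$
and $z \in A \cup \{\bot\}$ the transition is
\begin{alignat*}{2}
  & q,z \trans{a|c(0)} q,\emptyword & \qquad & \text{if $z = a$ (a pop),} \\
  & q,z \trans{a|c(a-z)} q,za       & \qquad & \text{if $z \neq a$ (a push).}
\end{alignat*}
This transducer is deterministic. Figure~\ref{fig:run} shows one of its runs.

\begin{figure}[htp]
  \[
  \begin{array}{l|cccc|cccc}
    \text{input}     & 0 & 1 & 1 & 2 & 2 & 1 & 1 & 0 \\ \hline
    \text{operation} & \text{push} & \text{push} & \text{pop} & \text{push}
                     & \text{pop} & \text{push} & \text{pop} & \text{pop} \\
    \text{new stack} & \bot0 & \bot01 & \bot0 & \bot02
                     & \bot0 & \bot01 & \bot0 & \bot \\
    \text{output}    & 0 & 10 & 0 & 11 & 0 & 10 & 0 & 0
  \end{array}
  \]
  \caption{The run of $\cS_3$ on $w\widetilde{w}$ for $w = 0112$.}
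  \label{fig:run}
\end{figure}

Theorem~\ref{thm:main} follows from the case $k = 3$ of the next proposition.

\begin{prop} \label{pro:main}
  Let $x$ be a mirrored sequence over $k \geqslant 3$ symbols. Then $x$ is
  normal, $\cS_k$ is one-to-one, and its compression ratio on~$x$ satisfies
  \[
    \rho \leqslant \frac{m+2}{2\log_2 k}.
  \]
  In particular, $\cS_k$ compresses~$x$ if $k = 3$ or $k \geqslant 5$.
\end{prop}

We turn to the two complements. The transducer~$\cT_k$ of Carton and Perifel
also obeys the cancellation rule. Its output alphabet is~$A$ together with two
new symbols $\square$ and~$\vartriangle$. Each pushed symbol is copied to the
output. Within a maximal series of consecutive pops, every second pop
writes~$\square$. If the series has odd length, the next push
writes~$\vartriangle$ before its own symbol. Two states keep track of this
parity.

The input considered in~\cite{CartonPerifel24} is obtained by taking for~$w_n$
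all words of length~$n$, concatenated in lexicographic order. It is mirrored,
because $|w_n| = nk^n$ and $w_1w_2w_3\cdots$ is normal by Champernowne's
theorem (see~\cite[Thm~7.7.1]{BecherCarton18} for arbitrary~$k$).

\begin{prop} \label{pro:cp}
  Let $x$ be a mirrored sequence over $k \geqslant 2$ symbols. Then $\cT_k$ is
  one-to-one, and its compression ratio on~$x$ satisfies
  \[
    \frac34\cdot\frac{\log(k+2)}{\log k} \leqslant \rho \leqslant
    \Bigl(\frac34+\frac1{2k}\Bigr)\frac{\log(k+2)}{\log k}.
  \]
  In particular, $\cT_k$ compresses~$x$ if $k \geqslant 6$.
\end{prop}

The ratio of~$\cT_k$ thus tends to~$3/4$ as $k$ grows, which was observed
numerically in~\cite{CartonPerifel24}. The experiments reported there also
indicate compression by~$\cT_5$, a case that our upper bound does not reach.
The bound for~$\cS_k$ tends to~$1/2$, and grouping symbols transfers it to
small alphabets.

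\begin{cor} \label{cor:all}
  For every integer $b \geqslant 2$ and every $\delta > 0$, some deterministic
  one-to-one pushdown transducer has compression ratio less than $1/2+\delta$
  on some normal sequence over $b$ symbols.
\end{cor}

\section{Proof}

Throughout this section, $x$ is a mirrored sequence, with $y$, $w_n$ and~$s_n$
as above. The first lemma is obtained in~\cite{CartonPerifel24} from the
confluence of a rewriting system. We use instead that each symbol acts on the
stack as an involution, in the manner of van der Waerden's treatment of free
products~\cite{Waerden48}.

\begin{lem} \label{lem:half}
  Under the cancellation rule, reading
  $w_1\widetilde{w}_1\cdots w_n\widetilde{w}_n$ causes exactly $s_n$ pushes and
  $s_n$ pops.
\end{lem}
\begin{proof}
  No symbol is ever pushed onto a copy of itself, so adjacent stack symbols are
  always distinct. It follows that reading $aa$ leaves the stack unchanged.
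  Indeed, if the top is not~$a$, then $a$ is pushed and popped. If the top
  is~$a$, popping it uncovers a different symbol, so $a$ is pushed back.

  Deleting a factor~$aa$ from the input therefore does not affect the final
  stack. Such deletions erase each $w_i\widetilde{w}_i$ from its centre
  outwards. Hence the final stack is~$\bot$, and the $2s_n$ steps comprise as
  many pops as pushes.
\end{proof}

The second lemma is routine, and we include its proof for completeness.

\begin{lem} \label{lem:normal}
  The sequence $x$ is normal.
\end{lem}
\begin{proof}
  Fix a non-empty word~$u$ and put $\mu = k^{-|u|}$. Since $y$ is normal, we
  have $|v|_u = \mu|v| + o(s_n)$ uniformly over the prefixes~$v$ of
  $y[1{:}s_n]$, and hence, by subtraction, uniformly over its factors. The same
  holds for~$\widetilde{u}$.

  For $2s_{n-1} < N \leqslant 2s_n$, write
  $x[1{:}N] = w_1\widetilde{w}_1\cdots w_{n-1}\widetilde{w}_{n-1}\,
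  f\,\widetilde{g}$, where $f$ is a prefix of~$w_n$ and $g$ is a possibly empty
  suffix of~$w_n$. Fewer than $|u|$ occurrences straddle any given cut, and
  $|\widetilde{v}|_u = |v|_{\widetilde{u}}$ for every word~$v$. Thus
  \[
    |x[1{:}N]|_u
      = |w_1\cdots w_{n-1}f|_u + |w_1\cdots w_{n-1}|_{\widetilde{u}}
        + |g|_{\widetilde{u}} + O(n)
      = \mu N + o(s_n).
  \]
  The error is $o(N)$ because $s_n = O(s_{n-1}) = O(N)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:main}]
  Normality is Lemma~\ref{lem:normal}. Consider the first position at which two
  inputs differ, with symbols $a \neq a'$. Before it, the two runs have written
  the same word and reached the same top symbol~$z$. They now write $c(a-z)$
  and $c(a'-z)$, neither of which is a prefix of the other. So $\cS_k$ is
  one-to-one.

  A pop writes one bit and a push writes at most $m+1$ bits.
  Lemma~\ref{lem:half} gives $L(2s_n) \leqslant (m+2)s_n$, which is the bound
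  on~$\rho$. This bound is less than~$1$ when $2^{m+2} < k^2$. For $k = 3$, the
  condition reads $2^3 < 3^2$. It also holds for $k \geqslant 5$, since
  $2^{m-1} \leqslant k-2$ gives $2^{m+2} \leqslant 8(k-2) = k^2-(k-4)^2$.
\end{proof}

Theorem~\ref{thm:main} is now proved, and only the complements remain.

\begin{proof}[Proof of Proposition~\ref{pro:cp}]
  Every series of pops is finite, so the output of an infinite run lists all
  stack operations in order: $a \in A$ stands for pushing~$a$, $\square$ for
  two pops and $\vartriangle$ for one pop. Replaying them recovers the input,
  since each symbol read is the one pushed or popped. So $\cT_k$ is one-to-one.

  Suppose that the first $N$ steps include $d$ pops and write $t$
  symbols~$\vartriangle$. At most one pop is not yet recorded in the output, so
  \[
    L(N) = (N-d) + \frac{d-t}{2} + t + O(1) = N - \frac d2 + \frac t2 + O(1).
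  \]
  The lower bound follows from $d \leqslant N/2$. The first pop of a maximal
  series removes the symbol pushed just before, so it marks a factor~$aa$ of
  the input. By Lemma~\ref{lem:normal},
  $t \leqslant \sum_{a \in A}|x[1{:}N]|_{aa} = N/k + o(N)$. For $N = 2s_n$,
  Lemma~\ref{lem:half} gives $d = N/2$, and the upper bound follows. Both of
  its factors decrease with~$k$, and it is less than~$1$ for $k = 6$ because
  $8^5 < 6^6$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:all}]
  Take $k = b^\ell$ so large that the bound of Proposition~\ref{pro:main} is
  less than $1/2+\delta$. Identify the symbols of~$A$ with the blocks of
  length~$\ell$ over $b$ symbols. This turns $x$ into a sequence~$x'$ over $b$
  symbols. Whether a word~$u$ occurs in~$x'$ starting at a given offset in a
  block is determined by $|u|$ consecutive symbols of~$x$, and it does for a
  proportion $b^{-|u|}$ of their possible values. As $x$ is normal, summing
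  over the $\ell$ offsets shows that $x'$ is normal.

  The required transducer stores the current block in its state and performs
  one step of~$\cS_k$ whenever the block is complete. It is deterministic and
  one-to-one. Since $\log k = \ell\log b$, its ratio on~$x'$ is at most that
  of~$\cS_k$ on~$x$.
\end{proof}

\end{document}
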